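# An Exact Recurrence for Task Expirations under Firm Deadlines and Markov-Modulated Traffic, with a Factor-Two Offloading Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that can offload tasks only when a mobile agent is present must predict how many of them will expire. The dynamic program of Doan et al. makes this prediction on a state space that is exponential in the largest deadline. We study unit tasks served in deadline order, with time-varying, Markov-modulated arrivals and service. Under an invertibility condition, we prove an identity linking the generating matrices of served and expired tasks on four overlapping time intervals. A perturbation removes the condition and gives the exact distribution of the number of expirations from any initial queue. The running time is polynomial in the horizon and the batch sizes for two kinds of traffic and their superposition: batches that are independent across pairs of release time and deadline, and modulated arrivals whose deadlines have a fixed number of phases. With unrestricted phases and time-varying parameters, even the mean is #P-hard. One consequence is a polynomial-time algorithm for the Tutte polynomial of the matroid of unit tasks with arbitrary time windows. Finally, for arbitrary bounded exogenous inputs, we give a randomized offloading rule whose cost is at most $2-C_{\sf o}/C_{\sf p}$ times the optimum, where $C_{\sf o}<C_{\sf p}$ are the offloading and expiration costs.

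## I. Introduction

In mobile edge computing, a base station (BS) processes tasks for nearby users, and a task that misses its firm deadline is lost. Doan et al. [1] study a BS that can also send tasks to a remote server, but only while an autonomous mobile agent (AMA) is present. They reduce the infinite state space of their dynamic program to a finite one. With largest deadline $N$, however, their reduced states already number $\binom{2N}{N}/(N+1)$. They leave open the extension to several arrivals per slot and the design of a policy that is cheap to run.

Every offloading decision rests on a prediction of how many tasks will expire if nothing is done. This prediction appears to need the whole deadline profile of the queue, because urgent arrivals overtake waiting tasks and expirations release capacity. We show that, for two broad classes of traffic, it can be made exactly without enumerating profiles.

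### A. Related Works

*1) Queues with deadlines.* The optimality of earliest-deadline-first (EDF) service is classical [2]. Its losses have been studied through heavy-traffic limits [3], fluid limits [4] and approximations [5], [6]. The exact analysis of periodic tasks in [7] lets late jobs run to completion. Simulation methods give additive guarantees for related online packing problems [8].

*2) Counting schedulable sets.* EDF finds a maximum matching in a convex bipartite graph [9], so the schedulable task sets form a transversal matroid. Harms and Colbourn [10] studied the probability that a random task set is schedulable. Computing the Tutte polynomial of a general transversal matroid is #P-hard [11]. Polynomial algorithms are known for lattice path and multi-path matroids [12], [13]. The former cover tasks whose release times and deadlines have the same order, so that no overtaking occurs. Postnikov [14] expresses weighted counts of task multisets that exactly fill all slots as polytope volumes.

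We know of no published polynomial-time method for the distribution of losses with arbitrarily nested windows and time-varying traffic.

*3) Origins of the methods.* Our identity resembles Dodgson condensation [15], and its proof is related to the path switching of Karlin and McGregor [16]. Our offloading rule adapts the ideas of cost balancing [17] and boosted sampling [18].

### B. Motivation, Novelty, and Main Contributions

We index the computation by time intervals instead of queue states. In the simplest case, one task can be served per slot, and the numbers of tasks with different windows $[s,t]$ are independent, with generating functions $g_{s,t}$. Let $P_{s,t}(z)$ be the generating function of the number served when only windows inside $[s,t]$ are kept. Our identity then reads

$$P_{s,t}\,P_{s+1,t-1}\equiv g_{s,t}\,P_{s,t-1}\,P_{s+1,t}\pmod{z^{t-s+1}}. \tag{1}$$

When the constant terms are nonzero, this determines every coefficient of $P_{s,t}$ but the last, and $P_{s,t}(1)=1$ determines that one. The contributions are as follows.

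- Theorem 1 proves a matrix form of (1) under an invertibility condition. It allows bursty, correlated, time-varying arrivals and service.
- Theorem 2 computes the exact law of the number of expirations, without that condition. It runs in polynomial time for independent batches, for modulated arrivals with a fixed number of deadline phases, and for their superposition. Proposition 1 shows that removing the restriction on phases makes the problem #P-hard.
- Proposition 2 applies Theorem 2 to Tutte polynomials and to the deadline-miss probabilities of real-time jobs with independent execution times.
- Theorem 3 gives an offloading rule within a factor $2-C_{\sf o}/C_{\sf p}$ of optimal for arbitrary bounded exogenous inputs, including those of [1].

We do not compute the exactly optimal policy for general intermittent visits.

### C. Organization and Notation

Sections II and III set up the model and its generating matrices. Section IV contains the main results. Sections V and VI treat offloading, Section VII gives examples, and Section VIII concludes. Proofs are in the Appendix. We write $[s,t]=\{s,\dots,t\}$, $x^+=\max(x,0)$ and $\mathbf w^{\mathbf n}=\prod_l w_l^{n_l}$.

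## II. System Model

### A. System Components

There are slots $1,\dots,T$. A task released in slot $r$ with deadline $d$ has *window* $[r,d]$. Tasks are ranked by deadline, with a fixed rule for ties. Slot $t$ has four steps.

1. **Arrival.** New tasks join the queue and reveal their deadlines.
2. **Local processing.** The BS serves the $\sigma_t$ most imminent tasks, or all tasks if there are fewer. Here $0\le\sigma_t\le b$ for a given integer $b\ge1$.
3. **Offloading.** If the AMA is present ($a_t=1$), the BS offloads a chosen number $L_t$ of the most imminent tasks at cost $C_{\sf o}>0$ each.
4. **Expiration.** Each remaining task with deadline $t$ leaves at cost $C_{\sf p}>C_{\sf o}$.

Arrivals are the superposition of two kinds of traffic, either of which may be absent.

*Independent batches.* For each window $[r,d]\subseteq[1,T]$, a batch of $A_{r,d}$ tasks arrives in slot $r$. The $A_{r,d}$ are independent of each other and of everything else. Their generating functions $g_{r,d}$ are arbitrary.

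*Modulated arrivals.* An observed environment $\xi_t\in\{1,\dots,K\}$ starts at a given $\xi_0$. A vector $\boldsymbol\nu_t\in\mathbb N^m$ counts the tasks arriving in each of $m$ *phases*. Given the past, $(\xi_t,\boldsymbol\nu_t,\sigma_t,a_t)$ has an arbitrary joint law depending only on $t$ and $\xi_{t-1}$.

A task in phase $l$ in slot $t$ has deadline $t$ with probability $\theta_t(l)$, and is in phase $l'$ in slot $t+1$ with probability $\Theta_t(l,l')$. Thus $\boldsymbol\theta_t+\Theta_t\mathbf 1=\mathbf 1$. The phase paths are drawn independently on arrival. They only describe the law of the deadline and do not depend on service.

An integer $B\ge2$ bounds $b$, every $A_{r,d}$ and every $\sum_l\nu_t(l)$.

**Example 1.** To recover [1], place the slot boundary just before arrivals. Take $K=b=1$ and $\sigma_1=0$, and let the batches $A_{1,d}$ be the initial state. In later slots at most one modulated task arrives. An arbitrary deadline law uses $m=N$ phases, one for each remaining lifetime.

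One phase suffices for geometric deadlines. It also suffices for uniform deadlines when $N\ge T$: discard deadlines beyond $T$ and take $\theta_t=1/(T-t+1)$. Bulk arrivals with independent counts for different windows need no phases, whatever the deadline profile. $\square$

### B. Offloading Policy and Expected Cost

A policy chooses $L_t$ from the observed past and private randomness. Its cost $J$ is the expected total of offloading and expiration costs, and $J^*$ is the minimum of $J$. Tasks with deadline after $T$ cannot expire within the horizon or delay a task that can. We omit them from the queue.

## III. Generating Function Formulation

We use the following classical result.

**Lemma 1** (Glover [9], with the deficiency form of Hall's theorem [19]). *Fix finitely many tasks and integer capacities $c_v\ge0$. Removing up to $c_v$ most imminent tasks in each slot $v$, as many as are available, minimizes the number of expirations. The minimum is*

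$$\max_{\mathcal I}\ \sum_{I\in\mathcal I}\Big(\#\{\text{tasks with window inside } I\}-\sum_{v\in I}c_v\Big), \tag{2}$$

*where $\mathcal I$ ranges over families of disjoint intervals, including the empty family.*

We also use a *monotonicity property*. Suppose one queue is contained in another and both have service capacity $c$. Then the inclusion persists after service, since a task that survives in the smaller queue has at least $c$ tasks ahead of it in both. The difference in their sizes does not grow.

Give every slot the nominal capacity $b$, and add $b-\sigma_t$ *dummy* tasks with window $[t,t]$. This does not change (2). For a multiset $\mathcal A$ of tasks, let $\operatorname{rk}\mathcal A$ be the largest number that can be served at capacity $b$, and put $\ell(\mathcal A)=|\mathcal A|-\operatorname{rk}\mathcal A$. The function $\operatorname{rk}$ is subadditive and $\ell$ is nondecreasing.

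Let $M_{s,t}$ and $X_{s,t}$ be the values of $\operatorname{rk}$ and $\ell$ on all real and dummy tasks with windows inside $[s,t]$. Both are zero for an empty interval. By Lemma 1, $X_{1,t}$ is the number of expirations through slot $t$ without offloading. Let $\mathbf N_{s,t}$ count the modulated tasks released in $[s,t]$ with deadline after $t$, by their phase in slot $t+1$.

**Definition 1.** *The interval matrices and slot matrices have entries*

$$P_{s,t}(z,y,\mathbf w)_{ij}=\mathbb E\big[z^{M_{s,t}}y^{X_{s,t}}\mathbf w^{\mathbf N_{s,t}}\,\mathbf 1\{\xi_t=j\}\mid \xi_{s-1}=i\big],$$

$$G_t(z,\mathbf w)_{ij}=\mathbb E\big[z^{b-\sigma_t}\mathbf w^{\boldsymbol\nu_t}\,\mathbf 1\{\xi_t=j\}\mid \xi_{t-1}=i\big].$$

*Set $P_{s,s-1}=\mathrm{Id}$. Slot $r$ is regular if $G_r(0,\mathbf 0)$ is invertible and $g_{r,d}(0)\ne0$ for every $d\in[r,T]$.*

At $z=y$, served and expired tasks receive the same weight. Hence $\Pi_{s,t}(y,\mathbf w)=P_{s,t}(y,y,\mathbf w)$ involves no scheduling. With $\mathbf w''=\boldsymbol\theta_ty+\Theta_t\mathbf w$, it satisfies

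$$\Pi_{s,t}(y,\mathbf w)=\Pi_{s,t-1}(y,\mathbf w'')\,G_t(y,\mathbf w'')\prod_{r=s}^{t}g_{r,t}(y). \tag{3}$$

## IV. Computational Load Reduction

### A. The Interval Identity

Let $\mathcal A^{<v}$ consist of the tasks of $\mathcal A$ with deadline before $v$, and $\mathcal A^{>v}$ of those released after $v$.

**Lemma 2.** *Let $\bar{\mathcal A}$ have all its windows inside $[s,t]$, and suppose $\operatorname{rk}\bar{\mathcal A}<b(t-s+1)$. There is $v\in[s,t]$ such that every submultiset $\mathcal A$ of $\bar{\mathcal A}$ satisfies*

$$\ell(\mathcal A)=\ell(\mathcal A^{<v})+\ell(\mathcal A^{>v}). \tag{4}$$

*Proof:* See Appendix A.

The same slot $v$ works for every submultiset. We apply this to the superposition of several independent realizations of the traffic, which then all split at one place.

**Theorem 1.** *Let $s<t$, and suppose every slot strictly between them is regular. Put $\mathbf w'=\boldsymbol\theta_tz+\Theta_t\mathbf w$. As matrices of formal power series, modulo $z^{b(t-s+1)}$,*

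$$P_{s,t}(z,y,\mathbf w)\equiv g_{s,t}(z)\,P_{s,t-1}(z,y,\mathbf w')\,P_{s+1,t-1}(z,y,\mathbf w')^{-1}\,P_{s+1,t}(z,y,\mathbf w). \tag{5}$$

*The identity also holds when the probabilities in $G_r,g_{r,d},\boldsymbol\theta_r,\Theta_r$ are replaced by arbitrary real weights satisfying the same regularity condition, with expectations read as weighted sums.*

*Proof:* See Appendix B.

For $K=b=1$, $m=0$ and $y=1$, this is (1).

### B. Exact Computation

The degree of $P_{s,t}$ in $z$ is at most $b(t-s+1)$. Thus (5) leaves only the top coefficient undetermined, and (3) supplies it. All interval matrices have total degree at most $D=3T^2B$.

**Algorithm I** (for regular slots). For $t=1,\dots,T$ and $s=t,t-1,\dots,1$, put $\beta=b(t-s+1)$ and do the following.

1. Compute $\Pi_{s,t}$ by (3).
2. Expand the right side of (5) through total degree $D$. If $s=t$, use $g_{t,t}(z)G_t(z,\mathbf w')$ instead.
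3. Let $R$ be the part of this expansion with $z$-degree less than $\beta$.
4. Set $P_{s,t}=R+(z/y)^{\beta}\big(\Pi_{s,t}-R|_{z=y}\big)$.

**Theorem 2.** *Suppose the laws in Section II are given as tables of rational numbers. With no regularity assumption, all matrices $P_{s,t}$ can be computed exactly in deterministic time $(TB)^{O(m+1)}$ times a polynomial in the input length. In particular, this gives the law of the number of expirations without offloading. The same bound holds when the expectations are restricted to an event prescribing some of the indicators $a_r$, $r\in[s,t]$.*

*Proof:* See Appendix C.

For fixed $m$, the time is polynomial in $T$, $B$ and $K$, however long the deadlines are. The next result explains the restriction on $m$.

**Proposition 1.** *If $m$ is part of the input, computing $\mathbb E X_{1,T}$ is #P-hard under Turing reductions. This holds with $K=1$, at most one arrival per slot, time-varying deadline laws and deterministic $\sigma_t\in\{0,1\}$.*

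*Proof:* See Appendix D.

### C. Two Consequences

**Proposition 2.**

1. *Given $n$ unit tasks with arbitrary windows in $[1,T]$, the Tutte polynomial of the matroid of subsets schedulable on one processor is computable in time polynomial in $n$ and $T$.*
2. *Let $n$ jobs have given windows in $[1,T]$ and independent execution times with rational laws on $\{0,\dots,B\}$. Run them on one processor by preemptive EDF with a fixed tie order, aborting each at its deadline. The exact miss probability of every job is computable in time polynomial in $n$, $T$, $B$ and the input length.*

*Proof:* See Appendix E.

## V. Properties of the Cost Function

Consider a visit in slot $t$. Let $\tau$ be the slot of the next visit, or $T+1$ if there is none. Let $x(j)$ count the waiting tasks with deadline at most $j$, just before offloading. The next lemma holds on every sample path.

**Lemma 3.** *There are integers $S_j\ge0$, depending only on the inputs after slot $t$, with the following property. If $L$ tasks are offloaded, the number of expirations in slots $t,\dots,\tau-1$ is*

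$$X_{t+1,\tau-1}+(Y_t-L)^+,\qquad Y_t=\max_{t\le j<\tau}\big(x(j)-S_j\big)^+. \tag{6}$$

*Proof:* See Appendix F.

Thus $Y_t$ is the number of expirations that this visit can prevent before the next one. Define

$$q_j=\Pr(Y_t\ge j\mid\text{the observed past}),\qquad j\ge1.$$

Let $X^0$ be the sum of $X_{t+1,\tau-1}$ over all visits, plus the number of expirations before the first visit. No policy can lose fewer than $X^0$ tasks.

**Proposition 3.** *In the model of Section II, with rational data, the following are computable exactly within the time bound of Theorem 2.*

1. *The probabilities $q_j$ at any visit.*
2. *An optimal decision at a visit known to be the last, namely $L=\#\{j:q_j>C_{\sf o}/C_{\sf p}\}$.*
3. *The optimal cost of a controller that knows the future, namely*
$$\underline J=C_{\sf o}\,\mathbb E X_{1,T}+(C_{\sf p}-C_{\sf o})\,\mathbb E X^0.$$

*Moreover, $\underline J\le J^*$, with equality if the AMA is always present or never present.*

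*Proof:* See Appendix G.

## VI. Offloading Policy

Put $\gamma=C_{\sf p}/C_{\sf o}-1$. At every visit, use fresh private randomness to draw $L_t$ so that $\pi_j=\Pr(L_t\ge j\mid\text{the observed past})$ satisfies

$$\frac{\gamma q_j}{1+\gamma q_j}\le\pi_j\le\gamma q_j\qquad(j\ge1). \tag{7}$$

This decision is feasible, because $q_j=0$ when $j$ exceeds the queue length. There are two simple implementations.

- **Exact version.** Compute the $q_j$ by Proposition 3, draw $U$ uniformly from $(0,1)$, and offload $\#\{j:\gamma q_j>U\}$ tasks. Then $\pi_j=\min(1,\gamma q_j)$. The running time depends on $\gamma$ only through its bit length.
- **Sampling version.** Simulate a Poisson number, with mean $\gamma$, of independent continuations up to the next visit. Offload the largest sampled $Y_t$, or nothing if there are no samples. Then $\pi_j=1-e^{-\gamma q_j}$. This version needs only a simulator, so it applies to [1] with any deadline law.

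**Theorem 3.** *Let the arrivals, capacities and visits be any bounded processes that are unaffected by the decisions. No independence or Markov property is required. Every policy satisfying (7) has*

$$J\le\Big(2-\frac{C_{\sf o}}{C_{\sf p}}\Big)J^*-(C_{\sf p}-C_{\sf o})\,\mathbb E X^0. \tag{8}$$

*Proof:* See Appendix H.

## VII. Numerical Results

The following examples can be checked by hand. Both use $K=b=1$, $y=1$ and counting weights. We write $Z_n$ for the interval polynomial on $n$ slots.

**Example 2** (independent batches). Service is always available, and each window holds zero or one task, so $g_{r,d}=1+z$. Algorithm I gives

| $n$ | $Z_n$ |
|---|---|
| 1 | $1+z$ |
| 2 | $1+3z+4z^2$ |
| 3 | $1+6z+17z^2+40z^3$ |
| 4 | $1+10z+48z^2+170z^3+795z^4$ |

A direct count confirms the coefficient 170. There are 117 schedulable triples and 44 larger sets contained in three consecutive slots. There are 9 further sets, each consisting of all three windows inside two consecutive slots and one other window. $\square$

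**Example 3** (at most one arrival per slot). Service is available or unavailable in each slot, and at most one task arrives. Take $G_t=(1+z)(1+w)$ and $w'=z+w$. Then

$$Z_1=(1+w)+(3+w)z,\qquad Z_2=(1+w)^2+(7+9w+2w^2)z+(16+9w+w^2)z^2.$$

At $w=0$, identity (5) gives

$$Z_3\equiv\frac{(1+9z+26z^2)(1+7z+16z^2)}{1+4z+z^2}\equiv1+12z+56z^2\pmod{z^3}.$$

There are 192 configurations, so the top coefficient is 123. Grouping the configurations of rank two by their tasks with windows longer than one slot gives $27+10+7+10+1+1=56$, as predicted. $\square$

## VIII. Conclusion and Future Research

For independent batches, and for modulated arrivals with a fixed number of deadline phases, the law of expirations is computable in polynomial time although the queue has exponentially many profiles. Predicting only as far as the next visit is enough to come within a factor $2-C_{\sf o}/C_{\sf p}$ of the optimal offloading cost.

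Our results do not settle the complexity of the expected loss with one arrival per slot, an arbitrary deadline law and constant parameters. It would also be useful to know whether (5) has an analogue under a queue-length threshold policy.

## Appendix A: Proof of Lemma 2

Run EDF on $\bar{\mathcal A}$. By Lemma 1 it serves fewer than $b(t-s+1)$ tasks, so some slot $v$ has unused capacity. The queue is empty after service in that slot. By monotonicity, the same holds when EDF is run on any $\mathcal A\subseteq\bar{\mathcal A}$ with the inherited order.

In that run, every task whose window contains $v$ is therefore served by slot $v$. The tasks of $\mathcal A^{<v}$ have priority over all others, so exactly $\ell(\mathcal A^{<v})$ of them expire. The tasks of $\mathcal A^{>v}$ start from an empty system, so exactly $\ell(\mathcal A^{>v})$ of them expire. ∎

## Appendix B: Proof of Theorem 1

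Fix $s<t$ and put $\beta=b(t-s+1)$. We identify tasks with their windows and write $\langle\mathcal A,e\rangle=z^{|\mathcal A|-e}y^e$.

**Step 1: Product form.** Let $r\in[s,t]$, and let $\mathcal A_r$ be a multiset of windows $[r,d]$ with $d\le t$. Define a matrix $W_r(\mathcal A_r)$ as follows. Its $(i,j)$ entry is the expectation, given $\xi_{r-1}=i$, of the product of:

- the indicator that $\xi_r=j$ and that the real and dummy tasks released in $r$ with deadline at most $t$ form $\mathcal A_r$;
- one factor $w_l$ for each modulated task released in $r$ that is in phase $l$ in slot $t+1$.

In each sum below, the $\mathcal A_r$ range freely and $\mathcal A$ is their multiset union. The Markov property gives, for $s\le p\le t$,

$$P_{p,t}=\sum W_p(\mathcal A_p)\cdots W_t(\mathcal A_t)\,\langle\mathcal A,\ell(\mathcal A)\rangle. \tag{9}$$

Define $H_t=\mathrm{Id}$ and, for $s\le p<t$,

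$$H_p=\sum W_p(\mathcal A_p)\cdots W_{t-1}(\mathcal A_{t-1})\,\langle\mathcal A,\ell(\mathcal A^{<t})\rangle. \tag{10}$$

In (10), every task with deadline $t$ contributes a factor $z$. A modulated task in phase $l$ in slot $t$ therefore contributes $w'_l$ after averaging over its next step. The independent batch with window $[r,t]$ contributes $g_{r,t}(z)$. Hence

$$H_p=P_{p,t-1}(z,y,\mathbf w')\prod_{r=p}^{t-1}g_{r,t}(z).$$

At $\mathbf w=\mathbf 0$ we have $W_r(\varnothing)=G_r(0,\mathbf 0)\prod_{d=r}^tg_{r,d}(0)$. By regularity, $H_{s+1}$ has an invertible constant term, and so do its factors above. The theorem is thus equivalent to the divisibility by $z^\beta$ of

$$\Delta=P_{s,t}-H_sH_{s+1}^{-1}P_{s+1,t}.$$

**Step 2: Marking windows.** Introduce a commuting variable $u_I$ for each window $I\subseteq[s,t]$. Multiply $W_r(\mathcal A_r)$ by $u^{\mathcal A_r}=\prod_{I\in\mathcal A_r}u_I$, with multiplicities, and keep the same names for the marked sums.

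Their entries lie in $\mathbb R[u][[z,y,\mathbf w]]$. Since $\langle\mathcal A,e\rangle$ has degree $|\mathcal A|$, the constant terms in $(z,y,\mathbf w)$ are unchanged. So $H_{s+1}$ is still invertible, and setting all $u_I=1$ recovers the original $\Delta$.

It suffices to show, for each multiset $\bar{\mathcal A}$, that the coefficient of $u^{\bar{\mathcal A}}$ in $\Delta$ is divisible by $z^\beta$.

**Step 3: The case $\operatorname{rk}\bar{\mathcal A}\ge\beta$.** In (9) and (10), a monomial with $u$-part $u^{\mathcal A}$ has $z$-degree at least $\operatorname{rk}\mathcal A$. For (10), this follows from $\ell(\mathcal A^{<t})\le\ell(\mathcal A)$.

By subadditivity of rank, the property is preserved by products. It also passes to the inverse: if $H_{s+1}=C+R$ with constant term $C$, then

$$H_{s+1}^{-1}=\sum_{n\ge0}(-C^{-1}R)^nC^{-1}.$$

Thus $\Delta$ has the property, which settles this case.

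**Step 4: The case $\operatorname{rk}\bar{\mathcal A}<\beta$.** Write $\simeq$ for equality after deleting all monomials whose $u$-part does not divide $u^{\bar{\mathcal A}}$. This is congruence modulo an ideal, so it respects products and inverses. Take $v$ from Lemma 2. All surviving terms come from submultisets of $\bar{\mathcal A}$, so (4) applies to them.

Suppose first that $v<t$. For $p\in\{s,s+1\}$, put

$$U_p=\sum W_p(\mathcal A_p)\cdots W_v(\mathcal A_v)\,\langle\mathcal A,\ell(\mathcal A^{<v})\rangle,$$

with $U_p=\mathrm{Id}$ if $p>v$. Apply (4) to $\mathcal A$ in (9) and to $\mathcal A^{<t}$ in (10). Each sum separates into releases up to $v$ and releases after $v$:

$$P_{p,t}\simeq U_pP_{v+1,t},\qquad H_p\simeq U_pH_{v+1}.$$

The matrices $U_{s+1}$ and $H_{v+1}$ involve only slots strictly between $s$ and $t$, so they are invertible. Therefore

$$H_sH_{s+1}^{-1}P_{s+1,t}\simeq U_sH_{v+1}H_{v+1}^{-1}U_{s+1}^{-1}U_{s+1}P_{v+1,t}=U_sP_{v+1,t}\simeq P_{s,t}.$$

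Suppose instead that $v=t$. Then (4) says $\ell(\mathcal A)=\ell(\mathcal A^{<t})$. With $V=\sum W_t(\mathcal A_t)z^{|\mathcal A_t|}$, we get $P_{p,t}\simeq H_pV$ for $p\in\{s,s+1\}$. Hence $H_sH_{s+1}^{-1}P_{s+1,t}\simeq H_sV\simeq P_{s,t}$.

In both subcases, the coefficient of $u^{\bar{\mathcal A}}$ in $\Delta$ is zero. This proves (5). The argument used only the product form of the weights and regularity, so it also proves the weighted statement. ∎

## Appendix C: Proof of Theorem 2

**Regular slots.** For $s=t$, all tasks with window $[t,t]$ are served if there are fewer than $b$ of them, and otherwise $M_{t,t}=b$. This justifies step 2 of Algorithm I for one slot. Theorem 1 justifies it for $s<t$.

Hence $P_{s,t}=R+z^\beta Q(y,\mathbf w)$ for some matrix polynomial $Q$. Setting $z=y$ gives $y^\beta Q=\Pi_{s,t}-R|_{z=y}$, which is step 4.

The total degree of a term of $P_{s,t}$ is a number of tasks. It is at most $BT(T+1)/2+2BT\le D$, so truncation loses nothing. A truncated series has at most $(D+1)^{m+2}$ coefficients. Each of the $O(T^2)$ iterations uses a constant number of homogeneous linear substitutions and $O(D)$ matrix products, counting the geometric series for the inverse.

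Let $\Lambda$ be a common denominator of the input weights. A coefficient of an interval matrix is a sum of products of $O(T^2B)$ weights. Its denominator divides $\Lambda^{O(T^2B)}$, and its magnitude is at most exponential in a polynomial of the parameters. Every iteration starts from these exact coefficients, so bit lengths do not compound between iterations. This proves the time bound.

**Prescribed visits.** To prescribe $a_r$, delete the other outcomes from $G_r$. Both (3) and the weighted form of Theorem 1 still apply.

**Arbitrary slots.** Replace every $G_r$ by $G_r+\eta\,\mathrm{Id}$ and every $g_{r,d}$ by $g_{r,d}+\eta$. Since $G_r(0,\mathbf 0)$ is substochastic, all slots are regular when $\eta\ge2$.

Each weighted sum $P_{s,t}$ is linear in each $G_r$ and each $g_{r,d}$ that it involves. It is therefore a polynomial in $\eta$ of degree at most $T+T(T+1)/2\le2T^2$. Run Algorithm I for $\eta=2,\dots,2T^2+2$ and interpolate at $\eta=0$. ∎

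## Appendix D: Proof of Proposition 1

Computing the permanent of an $n\times n$ zero-one matrix $F$ is #P-hard [20]. We may assume that no row is zero. Fix an integer $\varepsilon>0$ and put $f_i=\sum_jF_{ij}\varepsilon^j$.

Take $T=2n$. In each slot $i\le n$, one task arrives, with deadline $n+j$ with probability $F_{ij}\varepsilon^j/f_i$. This needs at most $2n$ phases. Let $\sigma_t=0$ for $t\le n$ and $\sigma_t=1$ otherwise.

Write the deadlines as $n+j_i$. No task expires exactly when the sorted values satisfy $j_{(i)}\ge i$ for all $i$. Such sequences have sum at least $n(n+1)/2$, with equality exactly for permutations. Thus

$$\Pr(X_{1,T}=0)\prod_if_i$$

is a polynomial in $\varepsilon$ of degree at most $n^2$, whose coefficient of $\varepsilon^{n(n+1)/2}$ is the permanent.

Slot $n$ lies in every window, so setting $\sigma_n=1$ changes the loss to $(X_{1,T}-1)^+$. The difference of the two expected losses is $\Pr(X_{1,T}\ge1)$. Evaluation at $\varepsilon=1,\dots,n^2+1$ and interpolation recover the permanent. ∎

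## Appendix E: Proof of Proposition 2

Both parts use $K=b=1$, $m=0$ and $\sigma_t=1$.

1. Keep each task independently with probability $1/2$. The batch sizes are then independent binomial variables, and
$$2^nP_{1,T}=\sum_{\mathcal A}z^{\operatorname{rk}\mathcal A}y^{|\mathcal A|-\operatorname{rk}\mathcal A},$$
summed over subsets of the given tasks. This counts the subsets of each rank and size, which determines the Tutte polynomial by a change of variables.

2. Fix a job and delete all jobs of lower priority. Treat each unit of work as a task, combining jobs with equal windows by convolution. Replace the execution time $C$ of the fixed job by $(C-1)^+$. The total lost work falls by one if that job originally missed its deadline, and is unchanged otherwise. Its miss probability is therefore the difference of two expectations given by Theorem 2. ∎

## Appendix F: Proof of Lemma 3

Regard the waiting tasks as released in slot $t$, and give that slot capacity $L$. Tasks with deadline at least $\tau$ do not affect earlier expirations. Apply (2) on $[t,\tau-1]$.

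The best family avoiding $t$ has value $X_{t+1,\tau-1}$. The best family containing $[t,j]$ has value $x(j)-L+R_j$, where

$$R_j=\#\{\text{new real tasks with window inside }[t+1,j]\}-\sum_{v=t+1}^j\sigma_v+X_{j+1,\tau-1}.$$

The number $R_j$ is the value of a family avoiding $t$. Hence $S_j=X_{t+1,\tau-1}-R_j$ is nonnegative. Taking the maximum over all families gives (6). ∎

## Appendix G: Proof of Proposition 3

**Part 1.** Let $f(L)$ be the conditional mean of the number of expirations in (6). Then $q_j=f(j-1)-f(j)$.

To compute $f(L)$, start an instance in slot $t$ with zero capacity in that slot and the observed environment. Enter the queue after offloading as deterministic batches, each of size at most $2TB$. For each possible $\tau$, apply Theorem 2 on $[t,\tau-1]$ with $a_{t+1}=\dots=a_{\tau-1}=0$. If $\tau\le T$, weight the final environment by $\Pr(a_\tau=1\mid\xi_{\tau-1})$. Summing the expected losses over $\tau$ gives $f(L)$.

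**Part 2.** At the last visit the objective is $C_{\sf o}L+C_{\sf p}f(L)$. Its successive differences are $C_{\sf o}-C_{\sf p}q_j$, which are nondecreasing in $j$. This gives the stated decision.

**Part 3.** Suppose a controller offloads $O$ tasks and loses $E$ on a given path. Lemma 1 gives $O+E\ge X_{1,T}$, and Lemma 3 gives $E\ge X^0$. Its cost is $C_{\sf o}(O+E)+(C_{\sf p}-C_{\sf o})E$, so $\underline J$ is a lower bound.

Now choose $L_t=Y_t$ at every visit, and compare with never offloading. Suppose the two queues agree before a visit. After offloading, one is contained in the other and is smaller by $Y_t$. By monotonicity the inclusion persists and the difference never grows. The difference falls by one for every additional expiration in the larger queue. Lemma 3 gives exactly $Y_t$ such expirations, so the queues agree again at the next visit. By induction, $O+E=X_{1,T}$ and $E=X^0$, and the bound is attained.

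If the AMA is always present, $Y_t=x(t)$ is observable, so this controller is an admissible policy. If the AMA is never present, there are no decisions.

Finally, $\mathbb EX^0$ is a sum over $O(T^2)$ possible gaps between visits, including the first and last gaps. Each term is computed as in part 1, with the initial environment of the gap weighted by $\Pr(a_t=1,\xi_t=i)$, or started at $\xi_0$ for the first gap. ∎

## Appendix H: Proof of Theorem 3

Scale the costs so that $C_{\sf o}=1$ and $C_{\sf p}=\rho=1+\gamma$. Put $\alpha=2-1/\rho$. Then

$$\alpha-1=\gamma/\rho,\qquad \rho-\alpha=\gamma^2/\rho,\qquad \alpha\gamma=\gamma+\gamma^2/\rho. \tag{11}$$

Run our policy and any comparison policy on the same inputs, with independent private randomness. Mark the comparison policy by a star.

**Step 1: A potential.** Let $\Gamma=\max_j(x(j)-x^*(j))^+$. Removing $c$ most imminent tasks changes $x(j)$ to $(x(j)-c)^+$. Removals of $c$ and $c^*$ therefore leave a potential of at most

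$$(\Gamma+c^*-c)^+. \tag{12}$$

Arrivals do not change $\Gamma$, and local processing does not increase it. Expiration in slot $v$ is a removal with $c=x(v)$ and $c^*=x^*(v)$. In that case $c-c^*\le\Gamma$, so the positive part in (12) can be dropped.

**Step 2: One visit.** Let $\Gamma$ be the potential just before offloading. Let $\Gamma'$ be its value at the same point of the next visit, or at the end of the horizon. Put

$$h=\Gamma+L^*,\qquad E=(Y-L)^+,\qquad E^*=(Y^*-L^*)^+.$$

The numbers $S_j$ in Lemma 3 are the same for both policies. Hence $Y\le Y^*+\Gamma$, and so $E^*\ge(Y-h)^+$.

The unavoidable term in (6) is also the same for both. Step 1 gives $\Gamma'\le(h-L)^++E^*-E$, that is,

$$\Gamma'-\Gamma\le L^*-\min(h,L)+E^*-E.$$

It follows that

$$\begin{aligned}&L+\rho E+\alpha(\Gamma'-\Gamma)-\alpha(L^*+\rho E^*)\\&\qquad\le L-\alpha\min(h,L)+(\rho-\alpha)(Y-L)^+-\alpha\gamma(Y-h)^+.\end{aligned} \tag{13}$$

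**Step 3: Expectation.** Condition on the past of both systems and on $L^*$. Then $h$ is a fixed integer, and $L$ and $Y$ are independent with tails $\pi_j$ and $q_j$. In particular, $\mathbb E(Y-L)^+=\sum_jq_j(1-\pi_j)$. By (11), the conditional mean of the right side of (13) is

$$\frac\gamma\rho\sum_{1\le j\le h}\big[\gamma q_j(1-\pi_j)-\pi_j\big]+\sum_{j>h}\Big[\pi_j-\gamma q_j-\frac{\gamma^2}{\rho}q_j\pi_j\Big].$$

The first sum is nonpositive by the lower bound in (7). The second is nonpositive by the upper bound.

**Step 4: Summation.** Multiply (13) by the indicator of a visit in slot $t$, take expectations, and sum over $t$. The potential terms telescope. The potential is zero at the first visit and nonnegative at the end.

By Lemma 3, the total cost of our policy is $\rho X^0$ plus the sum of $L+\rho E$ over visits. The same holds for the comparison policy, whose expected cost we denote by $J'$. Thus

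$$J-\rho\,\mathbb EX^0\le\alpha\big(J'-\rho\,\mathbb EX^0\big).$$

Since $(\alpha-1)\rho=\rho-1$, minimizing over the comparison policy and restoring the cost scale gives (8). ∎
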